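\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Optimization of sequences in CDMA systems with sporadic users: a threshold for the optimality of random WBE spreading at heavy load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among orthogonally invariant random spreading sequences, Welch bound equality (WBE) sequences maximize the mutual information of a CDMA channel. We ask whether they remain optimal, for symmetric inputs, when all unit-norm sequences compete. We consider the real synchronous channel with $\beta$ users per chip. Each user is active with probability $\alpha/\beta$, unknown to the receiver, and then sends a bounded symmetric symbol. The integer load $\beta$ tends to infinity, with $\alpha$, the symbol law and the noise level fixed. The answer depends only on a normalized fourth moment $\mu$. If $\mu\le\mu_{\mathrm c}\approx0.787$, no sequences gain more than $o(1/\beta)$ nats per chip over random WBE sequences. If $\mu>\mu_{\mathrm c}$, blocks of short Kerdock sequences gain an amount of order $1/\beta$ at every sufficiently large load, and along the loads $\beta=2^{2j-1}$ they are optimal up to $o(1/\beta)$. The proof is based on the spectrum of the entrywise square of the correlation matrix and does not use the replica method.
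\end{abstract}

\end{frontmatter}

\section{Introduction}

A wireless system which serves sensors and similar devices has many more users than signal dimensions, and only a few of the users transmit at a given time. If it employs code-division multiple access (CDMA), every user needs a spreading sequence, and the receiver must infer both the active users and their symbols. The inputs are then far from Gaussian, and one would like to know which sequences convey the most information.

For Gaussian inputs, Rupf and Massey~\cite{RM} showed that every set of Welch bound equality (WBE) sequences is optimal. For other inputs, Kitagawa and Tanaka~\cite{KT} assumed that the correlation matrix of the sequences is orthogonally invariant. They applied the replica method~\cite{Tanaka,TUK}, optimized the eigenvalue distribution, and found WBE sequences to be optimal again. The replica formula was later proved for sufficiently narrow spectra~\cite{LFSW}, and flat spectra were shown to minimize a lower bound on the risk of convex estimators~\cite{TYR}. Both results concern invariant ensembles.

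Several studies suggest that invariance costs nothing. Random matrices attain the optimal threshold for stable recovery~\cite{WV}. Many nearly deterministic matrices perform like invariant ones in regularized regression~\cite{DSL}. For Gaussian symbols and known activity, the spectral law of random subsets of invariant WBE sequences has been conjectured to be optimal among all frames~\cite{HGMZ}.

In this paper we ask whether invariance costs information when the inputs are symmetric. We answer this to leading order for sporadic users with bounded symbols at heavy load. Invariance is harmless below an explicit threshold on the fourth moment. Above it, one does better by dividing the users into orthogonal groups and assigning Kerdock sequences within each group. For binary symbols, this happens at any signal-to-noise ratio once the number of active users per chip is small enough. We also prove a converse for all unit-norm sequences of all lengths, which the Kerdock sequences meet asymptotically along the loads $2,8,32,\ldots$. Kerdock sequences have been proposed before for compressed sensing and random access because of their small correlations~\cite{CHJ,ABDC}. We know of no earlier proof that any sequences surpass random WBE sequences in the large-system limit for a symmetric i.i.d.\ input.

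Our main tool is an asymptotic formula for the relative entropy between the channel output and a Gaussian vector. In fixed dimension, such formulas are given by the entropic Edgeworth expansion of Bobkov, Chistyakov and G\"otze~\cite{BCG}, whose leading term is quadratic in the cumulants. In high dimension, Bubeck and Ganguly~\cite{BG} gave upper bounds for inputs with a spectral gap. Our formula has an additional logarithmic term, and this term produces the threshold.

\section{Problem}

We consider the real-valued channel
\begin{equation}
y=Sx+\sigma n,\qquad n\sim\mathcal N(0,I_L),
\end{equation}
where the columns $s_1,\ldots,s_K$ of the $L\times K$ matrix $S$ are the spreading sequences. The load $\beta=K/L$ is an integer, and $R=S^TS$ is the correlation matrix. The inputs $x_k$ are independent. Each is zero with probability $1-\alpha/\beta$ and is otherwise a copy of a random variable $a$, which is bounded, symmetric and not identically zero. For each $\beta>\alpha$ this is, up to scaling, a case of the model of~\cite{KT}.

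We fix $\alpha>0$, $\sigma>0$ and the law of $a$, and choose units such that $\sigma^2+\alpha\E a^2=1$. We put
\begin{equation}
\nu_r=\alpha\,\E a^r,\qquad \mu=\nu_4/2 .
\end{equation}
For binary symbols, $\mu=(1-\sigma^2)^2/(2\alpha)$.

Logarithms are natural. We write $D(z\|z')$ for the relative entropy between the laws of two random vectors, and $D(z)$ when $z'$ is standard Gaussian. If $\Tr R=K$, then $\E|y|^2=L$, and therefore
\begin{equation}
\frac1L I(x;y)=\frac12\log\frac1{\sigma^2}-\frac{\ell(S)}{\beta},
\qquad \ell(S)=\frac{D(y)}{N},\qquad N=\frac{K}{\beta^2}.
\label{eq:loss}
\end{equation}
The first term is the value attained by Gaussian inputs of the same power with WBE sequences, that is, with $SS^T=\beta I$~\cite{RM}. We call $\ell(S)$ the \emph{loss}.

Our problem is to find the infimum $\ell^*(\beta)$ of the loss over all $L$ and all $L\times\beta L$ matrices with unit columns. The loss is unchanged when a matrix is repeated along the diagonal, and a bounded number of remaining chips can be filled with $1\times\beta$ blocks of ones. Every finite design thus gives a design with the same loss in the large-system limit, in which $K\to\infty$ at fixed $\beta$.

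We compare two kinds of WBE sequences. \emph{Random WBE sequences} are obtained by multiplying $L$ rows of a Haar orthogonal $K\times K$ matrix by $\sqrt\beta$. Their norms tend to one in the large-system limit. \emph{Kerdock sequences} come from the following fact~\cite{Kerdock,CCKS}. If $L\ge4$ is a power of four, there are $L/2$ orthonormal bases of $\mathbb R^L$, with entries $\pm L^{-1/2}$, such that any two vectors from different bases have inner product $\pm L^{-1/2}$. For $L\ge2\beta$ we take the vectors of any $\beta$ of these bases.

\section{Analysis}

\subsection{Evaluation of mutual information via cumulants}

The symbols $O$ and $o$ refer to $\beta\to\infty$. The number $K$, the dimension and the vectors $s_k$ may depend on $\beta$ in any manner. Sums over $r$ run over even integers $r\ge4$. We write $R^{(u)}$ for the $u$th entrywise power of $R$, and put
\[
Q=R^{(2)},\qquad q_k=\sum_jR_{jk}^4,\qquad A_u=\sum_ks_k^{\otimes u}.
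\]
We call a family of vectors \emph{bounded} if $\max_k|s_k|=O(1)$ and $\|R\|=O(\beta)$, and \emph{regular} if
\begin{equation}
\begin{gathered}
\max_k|s_k|\le1+o(1),\qquad \|R\|\le(1+o(1))\beta,\\
\max_kq_k=o(\beta),\qquad \sum_kq_k=O(K).
\end{gathered}
\end{equation}
The row sums satisfy $\sum_jR_{jk}^2\le\|R\|\,|s_k|^2$ and $\sum_j|R_{jk}|^3\le(q_k\sum_jR_{jk}^2)^{1/2}$. A bounded family therefore has $\|R^{(u)}\|=O(\beta)$ for each $u\ge1$, and a regular family has
\begin{equation}
\|Q\|\le(1+o(1))\beta,\qquad \|R^{(u)}\|=o(\beta)\quad(u\ge3).
\label{eq:norms}
\end{equation}

For a tensor $T$, we denote by $|T|$ its Euclidean norm and by $T[s]$ the contraction of one index with a vector $s$. Its $(u,u')$ \emph{flattening}, where $u,u'\ge1$, is the matrix with $u$ indices labelling rows and $u'$ labelling columns. A tensor of order four is identified with its $(2,2)$ flattening, which is an operator on matrices. Products, traces and operator norms of such tensors refer to this operator.

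We consider random vectors
\begin{equation}
z=\sum_k\xi_ks_k+n',\qquad \operatorname{Cov}z=I.
\label{eq:z}
\end{equation}
Here $n'$ is an independent, centered, nondegenerate Gaussian vector. The $\xi_k$ are i.i.d., bounded and symmetric, with cumulants $\kappa_u=O(1/\beta)$ for each $u$ and with $\kappa_4\ge0$. The cumulant tensors of $z$ are $C_2=I$ and $C_r=\kappa_rA_r$, and those of odd order vanish. The operator
\[
X=C_4/2
\]
is positive semidefinite and has the same nonzero eigenvalues as $\kappa_4Q/2$.

The $(u,u')$ flattening of $A_{u+u'}$ has norm at most $(\|R^{(u)}\|\,\|R^{(u')}\|)^{1/2}$, and $|A_r|^2=\sum_{j,k}R_{jk}^r$. We obtain two facts about cumulant tensors of any fixed order.
\begin{itemize}
\item[(F1)] For a bounded family, all flattenings have norm $O(1)$.
\item[(F2)] For a regular family, all flattenings other than $(1,1)$ and $(2,2)$ have norm $o(1)$, and $|C_r|^2=O(N)$ for $r\ge4$.
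\end{itemize}

Let
\begin{equation}
g(\lambda)=\frac12\int_0^\lambda\frac{s^2}{1+s}\,\dd s
=\frac{\lambda^2}4-\frac\lambda2+\frac12\log(1+\lambda).
\end{equation}
The next two propositions are proved in the appendix.

\begin{proposition}\label{p:lower}
Let $z$ be as in~\eqref{eq:z}. For a bounded family, $D(z)\ge c|C_4|^2$ with $c>0$ independent of $\beta$. For a regular family and each fixed even $m\ge4$,
\begin{equation}
D(z)\ge\sum_{r\le m}\frac{|C_r|^2}{2\,r!}-\Tr g(X)-o(N).
\label{eq:lower}
\end{equation}
\end{proposition}

\begin{proposition}\label{p:formula}
For a regular family with $SS^T=\beta I$,
\begin{equation}
\ell(S)=\sum_r\frac{\nu_r^2}{2\,r!}\,\frac1K\sum_{j,k}R_{jk}^r
-\frac1N\Tr g\Bigl(\frac{\mu Q}{\beta}\Bigr)+o(1).
\label{eq:formula}
\end{equation}
\end{proposition}

The first term penalizes correlations, whereas the second rewards large eigenvalues of $Q$. To compare them we define
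\begin{equation}
\Gamma=\sum_r\frac{\nu_r^2}{2\,r!},\qquad
\Omega(\mu)=\frac12\Bigl[g(\mu)-\frac{\mu^2}{12}\Bigr]
=\frac14\Bigl[\log(1+\mu)-\mu+\frac{\mu^2}3\Bigr].
\label{eq:constants}
\end{equation}
Since $\Omega'(\mu)=\mu(2\mu-1)/(12(1+\mu))$, the function $\Omega$ has exactly one positive zero $\mu_{\mathrm c}\approx0.787$. It is negative on $(0,\mu_{\mathrm c})$ and positive beyond.

We first evaluate random WBE sequences. Suppose that
\begin{equation}
\max_{j,k}|R_{jk}-\delta_{jk}|\le\beta^{-2}.
\label{eq:event}
\end{equation}
Then the family is regular, and $K^{-1}\sum_{j,k}R_{jk}^r=1+o(1)$ for each $r$, with a bound $O(2^r)$ uniform in $r$. Moreover $|Q-I|^2=O(K/\beta^3)$, so that
\[
\Tr Q^3\le4K+4\|Q-I\|\,|Q-I|^2=O(K).
\]
Since $g(\lambda)\le\lambda^3/6$, Proposition~\ref{p:formula} gives $\ell(S)=\Gamma+o(1)$. This holds for every choice of WBE matrices satisfying~\eqref{eq:event}, and hence uniformly over them.

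At fixed $\beta$, the probability of~\eqref{eq:event} tends to one as $K\to\infty$. This follows from the exponential concentration of the length of a random projection, applied to the coordinate vectors and to their pairwise sums. Also $0\le\ell(S)\le\beta\log(1/\sigma)$ by~\eqref{eq:loss}. If $\ell^{\mathrm{WBE}}(\beta)$ denotes either the upper or the lower limit of $\E\ell(S)$ as $K\to\infty$, we conclude that
\begin{equation}
\ell^{\mathrm{WBE}}(\beta)=\Gamma+o(1).
\label{eq:haar}
\end{equation}

We next evaluate Kerdock sequences of length $L\ge2\beta$. They satisfy $\sum_jR_{jk}^r=1+(\beta-1)L^{1-r/2}$ and are therefore regular. The matrix $Q$ has identity blocks on the diagonal and entries $1/L$ in all other blocks. Its eigenvalues are $\beta$, $0$ and $1$, with multiplicities $1$, $\beta-1$ and $K-\beta$. Since $1/N=\beta/L$, we obtain
\begin{equation}
\ell(S)=\Gamma+\frac\beta L\Bigl[\frac{\mu^2}{12}-g(\mu)\Bigr]+o(1)
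=\Gamma-\frac{2\beta}{L}\,\Omega(\mu)+o(1).
\label{eq:kerdock}
\end{equation}
Table~\ref{tab} gives some values.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\hline
$\alpha$ & $\mu$ & Random WBE & Kerdock, $L=2\beta$\\
\hline
0.9 & 0.45 & 0.0174 & 0.0202\\
0.45 & 0.90 & 0.0772 & 0.0742\\
0.3 & 1.35 & 0.2055 & 0.1776\\
0.225 & 1.80 & 0.4634 & 0.3860\\
\hline
\end{tabular}
\caption{Limiting loss for binary symbols with $\sigma^2=0.1$.}
\label{tab}
\end{table}

The case $L=2\beta$ has a simple interpretation. The fourth-order part of $D(y)$ then tends to $[\mu-\log(1+\mu)]/2$, which is the relative entropy of $\mathcal N(0,1+\mu)$ from $\mathcal N(0,1)$. The variance of the received energy $|y|^2$ is asymptotically $1+\mu$ times its Gaussian value. Kerdock sequences thus confine the effect of the fourth cumulant to one statistic per block, whose cost grows only linearly for large $\mu$.

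\subsection{Optimizing spreading sequences}

We begin with orthogonally invariant ensembles satisfying $\Tr R=K$. For these, the conclusion of~\cite{KT} holds at every finite size, by a known concavity property: for any random vector $w$ with finite second moments, $I(w;\operatorname{diag}(\sqrt d)\,w+n)$ is concave in $d\ge0$~\cite{PP}. Indeed, the mutual information depends on $S$ only through $R=O^T\operatorname{diag}(d_1,\ldots,d_L,0,\ldots,0)\,O$, where $O$ is Haar distributed and independent of $d$. Its average over $O$ is concave and symmetric in $d$, and so is largest at $d_1=\cdots=d_L=\beta$.

We now allow arbitrary unit columns. The first step is to reduce the problem to regular families. We seek a lower bound not exceeding $\Gamma$, and may therefore assume $\ell(S)\le\Gamma$. With $W=\operatorname{Cov}y=\sigma^2I+\nu_2SS^T/\beta$, we have
\begin{equation}
\Gamma N\ge D(y)=\frac12\Tr(W-I-\log W)+D(W^{-1/2}y),
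\label{eq:split}
\end{equation}
and both terms on the right are nonnegative. The vectors $t_k=W^{-1/2}s_k$ satisfy
\begin{equation}
|t_k|\le\frac1\sigma,\qquad
\sum_kt_kt_k^T=\frac{\beta}{\nu_2}\bigl(I-\sigma^2W^{-1}\bigr),
\label{eq:frame}
\end{equation}
so they form a bounded family. The cumulants of $x_k$ are $\kappa_r=\nu_r/\beta+O(\beta^{-2})$. By~\eqref{eq:split} and the first part of Proposition~\ref{p:lower}, the tensor $A=\sum_kt_k^{\otimes4}$ satisfies $|A|^2=O(K)$.

Put $\eta=\beta^{-1/3}$. Let $\mathcal V_1$ be spanned by the eigenvectors of $W$ with eigenvalues outside $[1-\eta,1+\eta]$. Let $\mathcal V_2$ be spanned by the left singular vectors of the $(1,3)$ flattening of $A$ with singular values above $\eta\beta$. By~\eqref{eq:split} and the bound on $|A|$, both spaces have dimension $O(N/\eta^2)=o(L)$.

Let $P$ be the orthogonal projection onto $(\mathcal V_1+\mathcal V_2)^\perp$, and put $s_k'=Pt_k$. Then $|s_k'|^2\le(1-\eta)^{-1}$. By~\eqref{eq:frame} and $\nu_2=1-\sigma^2$, all eigenvalues of $\sum_ks_k'(s_k')^T$ on the range of $P$ are $(1+O(\eta))\beta$. Furthermore,
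\begin{gather*}
\sum_j\langle s_j',s_k'\rangle^4=\langle A,(s_k')^{\otimes4}\rangle\le\eta\beta|s_k'|^4,\\
\sum_{j,k}\langle s_j',s_k'\rangle^4=|P^{\otimes4}A|^2=O(K).
\end{gather*}
Projection does not increase relative entropy. We have thus proved the following.

\begin{proposition}\label{p:reduce}
If $S$ has unit columns and $\ell(S)\le\Gamma$, then $D(y)\ge D(z)$, where $z=PW^{-1/2}y$ is regarded as a vector in the range of $P$. This vector has the form~\eqref{eq:z} with $\xi_k=x_k$, for a regular family satisfying $\sum_k|s_k'|^2=(1+o(1))K$.
\end{proposition}

The second step uses the symmetry of $X$ in all four indices. Consider any regular family, and let $F=f(X)$, where $0\le f(\lambda)\le c\lambda^2$ for a constant $c$. Define
\[
F^\sharp_{ijkl}=F_{ikjl}+F_{iljk},
\]
so that $F+F^\sharp$ is a symmetric tensor. Write $X=\sum_i\lambda_iE_i\otimes E_i$ with orthonormal symmetric matrices $E_i$. Then $F^\sharp$ maps a matrix $M$ to $\sum_if(\lambda_i)E_i(M+M^T)E_i$. The Cauchy--Schwarz inequality gives
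\[
\Bigl|\sum_if(\lambda_i)\langle E_iM',ME_i\rangle\Bigr|
\le\Bigl\|\sum_if(\lambda_i)E_i^2\Bigr\|\,|M|\,|M'|
\le c\Bigl\|\sum_i\lambda_i^2E_i^2\Bigr\|\,|M|\,|M'|.
\]
The matrix $\sum_i\lambda_i^2E_i^2$ is the $(1,3)$ flattening of $X$ times its transpose, and its norm is $o(1)$ by (F2). Hence $\|F^\sharp\|=o(1)$, and $|\Tr FF^\sharp|\le\|F^\sharp\|\Tr F=o(N)$. Finally, $\langle T,F+F^\sharp\rangle=3\langle T,F\rangle$ for every symmetric tensor $T$. Taking $T=X$ and $T=F+F^\sharp$ gives the next statement.

\begin{proposition}\label{p:sym}
For a regular family and $F$ as above,
\begin{gather*}
\|F^\sharp\|=o(1),\qquad
\langle X,F+F^\sharp\rangle=3\Tr XF,\\
|F+F^\sharp|^2=3\Tr F^2+o(N).
\end{gather*}
\end{proposition}

The last step is to minimize the right-hand side of~\eqref{eq:lower} for the family of Proposition~\ref{p:reduce}. By Jensen's inequality, $\sum_k|s_k'|^{2u}\ge(1-o(1))K$ for each $u\ge1$. Keeping only the diagonal terms of $|A_r|^2$, we find
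\begin{equation}
|C_r|^2\ge\nu_r^2N-o(N).
\label{eq:diag}
\end{equation}
We use this for $r\ge6$. The remaining part of~\eqref{eq:lower} is $\Tr X^2/12-\Tr g(X)$.

The function
\[
\varphi(\lambda)=\frac{g(\lambda)}{\lambda^2}=\frac12\int_0^1\frac{\lambda s^2}{1+\lambda s}\,\dd s
\]
is increasing, is less than $1/4$, and is at most $\lambda/6$. By~\eqref{eq:norms}, $\mu'=\max(\mu,\|X\|)$ equals $\mu+o(1)$. Put $\psi=\varphi/\varphi(\mu')$ and $B=\Tr X^2\psi(X)$. Then $0\le\psi\le1$ on the spectrum of $X$, and
\[
\Tr g(X)=\varphi(\mu)B+o(N).
\]
The number $B$ measures the part of $\Tr X^2$ carried by large eigenvalues. We prove two constraints on it. They are spectral versions of the bounds of Welch~\cite{Welch} and Sidel'nikov~\cite{Sid} on sums of powers of correlations.

Let $\kappa=\kappa_4/2$, and let $\lambda_1,\ldots,\lambda_K$ be the eigenvalues of $\kappa Q$. Their sum is $\kappa\sum_k|s_k'|^4\ge(1-o(1))\kappa K$. The tangent inequality $\lambda^2\ge2\kappa\lambda-\kappa^2$ gives
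\begin{align}
\Tr X^2-B&\ge\sum_i(2\kappa\lambda_i-\kappa^2)(1-\psi(\lambda_i))\notag\\
&\ge(1-o(1))\kappa^2K-O(\kappa\Tr X^2)=\mu^2N-o(N).
\label{eq:first}
\end{align}
Next, we apply Proposition~\ref{p:sym} to $F=X\psi(X)$. Since $\Tr XF=B$ and $\Tr F^2\le B$,
\begin{equation}
0\le|X-F-F^\sharp|^2\le\Tr X^2-3B+o(N).
\label{eq:second}
\end{equation}
Combining~\eqref{eq:first} and~\eqref{eq:second}, we have
\[
\frac{\Tr X^2}{12}-\Tr g(X)\ge\frac{\max(\mu^2N+B,\;3B)}{12}-\varphi(\mu)B-o(N).
\]
Apart from the error term, the right-hand side is piecewise linear in $B\ge0$, and its final slope $1/4-\varphi(\mu)$ is positive. Its minimum is therefore at $B=0$ or at $B=\mu^2N/2$. The values there are $N\mu^2/12$ and $N[\mu^2/12-\Omega(\mu)]$.

We add the terms~\eqref{eq:diag}, let $\beta\to\infty$, and then let $m\to\infty$. Since $\mu^2/12$ is the term $r=4$ of $\Gamma$, the result is
\begin{equation}
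\ell^*(\beta)\ge\Gamma-\max\{\Omega(\mu),0\}-o(1).
\label{eq:converse}
\end{equation}

It remains to choose the length in~\eqref{eq:kerdock}. If $\mu\le\mu_{\mathrm c}$, we let $L/\beta\to\infty$, which gives unit-norm sequences with loss $\Gamma+o(1)$. If $\mu>\mu_{\mathrm c}$, we take the least power of four $L_\beta\ge2\beta$, for which $1/4<2\beta/L_\beta\le1$. Together with~\eqref{eq:haar} and~\eqref{eq:converse}, this proves our main result.

\begin{theorem}
Fix $\alpha$, $\sigma$ and a bounded symmetric symbol law as in Section~2, and let $\beta\to\infty$ through the integers. Let $\Gamma$ and $\Omega$ be given by~\eqref{eq:constants}. Random WBE sequences, which minimize the average loss among orthogonally invariant ensembles with $\Tr R=K$, have large-system loss $\Gamma+o(1)$.
\begin{enumerate}
\item If $\mu\le\mu_{\mathrm c}$, then $\ell^*(\beta)=\Gamma+o(1)$.
\item If $\mu>\mu_{\mathrm c}$, then $\Omega(\mu)>0$ and
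\[
\Gamma-\Omega(\mu)-o(1)\le\ell^*(\beta)\le\Gamma-\frac{2\beta}{L_\beta}\,\Omega(\mu)+o(1).
\]
Blocks of Kerdock sequences of length $L_\beta$ achieve the upper bound. At every sufficiently large fixed $\beta$, their mutual information per chip in the large-system limit strictly exceeds that of every such invariant ensemble. Along $\beta=2^{2j-1}$ the two bounds agree, and $\ell^*(\beta)\to\Gamma-\Omega(\mu)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have compared all unit-norm spreading sequences for sporadic users with bounded symmetric symbols at heavy load. Random WBE sequences minimize the leading loss from the Gaussian capacity if and only if $\mu\le\mu_{\mathrm c}$. The Kerdock blocks which surpass them above the threshold are also WBE sequences. The gain is therefore invisible in the spectrum of $R$, and comes from the large eigenvalues of its entrywise square.

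The gain is of order $1/\beta$ per chip, as is the loss itself, and we have not estimated the smallest load at which it appears. For $\mu>\mu_{\mathrm c}$ and general $\beta$, our upper and lower bounds on the gain differ asymptotically by a factor of at most four. The analysis does not cover users which are always active, such as the binary users of~\cite{KT}.

\appendix
\section{Details of the cumulant analysis}

We fix an even $m\ge4$. The error terms depend only on $m$, on the constants in the definition of a bounded or regular family, and on the bounds for $\beta\kappa_u$. In particular, they are uniform in the parameters $t$, $k$ and $b$ introduced below. We bound the derivative of the entropy from one side along each of two paths, much as in the area argument of Montanari and Tse~\cite{MT}.

\subsection{Polynomial test functions}

Let $z'$ and $z''$ have finite cumulant generating functions $\Lambda_1$ and $\Lambda_2$. The Appell polynomials $H_u$ of $z'$ are defined by
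\[
e^{\langle\theta,\zeta\rangle-\Lambda_1(\theta)}=\sum_{u\ge0}\frac{\langle\theta^{\otimes u},H_u(\zeta)\rangle}{u!}.
\]
For symmetric tensors $U_u$ we put
\begin{equation}
w=\sum_{u=2}^m\frac{\langle U_u,H_u\rangle}{u!}.
\label{eq:w}
\end{equation}
Then $\E w(z')=0$. Let $\Delta_u=C_u(z'')-C_u(z')$ be the differences of the cumulant tensors. Expanding $e^{\Lambda_2-\Lambda_1}$, we find, when these differences are bounded,
\begin{equation}
\E w(z'')=\sum_u\frac{\langle U_u,\Delta_u\rangle}{u!}
+O\Bigl(\max_u|U_u|\,\max_{u\le m}|\Delta_u|^2\Bigr).
\label{eq:mean}
\end{equation}

Second moments follow by expanding $\exp[\Lambda_2(\theta+\theta')-\Lambda_1(\theta)-\Lambda_1(\theta')]$, as in the usual diagram formula~\cite{GS}. The expectation of $\langle U_u,H_u\rangle\langle U_{u'},H_{u'}\rangle$ at $z''$ is a sum over the partitions of the $u+u'$ indices. A block containing indices of both factors is contracted with a cumulant tensor of $z''$. A block within one factor is contracted with one of the differences $\Delta$. If we contract the blocks of the second kind first, we see that each term is at most $|U_u|\,|U_{u'}|$ times the Euclidean norms of those blocks and the norms of the flattenings of the others. By (F1), a bounded family with $z'=z''=z$ gives
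\begin{equation}
\E w(z)^2=O\Bigl(\sum_u|U_u|^2\Bigr).
\label{eq:crude}
\end{equation}

Suppose now that the family is regular, and that the cumulant tensors of $z'$ and $z''$ up to order $2m$ differ from those of $z$ by $o(1)$ in Euclidean norm. By (F2), a term is $o(|U_u|\,|U_{u'}|)$ unless all its blocks have type $(1,1)$ or $(2,2)$. In that case $u=u'$, and we may replace the blocks by $I$ and $2X$ with an error of the same order. There are $(u!)^2/(4^i\,i!\,(u-2i)!)$ such partitions with $i$ blocks of type $(2,2)$. Hence
\begin{gather}
\E w(z'')^2=\sum_uV_u(U_u)+o\Bigl(\sum_u|U_u|^2\Bigr),
\label{eq:var}\\
V_u(U)=\sum_{0\le i\le u/2}\frac{\langle U,(X^{\otimes i}\otimes I)U\rangle}{2^i\,i!\,(u-2i)!}.\notag
\end{gather}
In particular, $V_2(U)=\langle U,(I+X)U\rangle/2$.

We choose the symmetric tensors
\[
T_4=2X-F-F^\sharp\quad\text{with }F=2X^2(I+X)^{-1},\qquad T_r=C_r\quad(r\ge6).
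\]
They satisfy $|T_r|^2=O(N)$. For an orthonormal basis $\{e_l\}$, we claim that
\begin{equation}
\sum_{r\le m}\Bigl[\frac{2\langle T_r,C_r\rangle}{(r-1)!}-\sum_lV_{r-1}(T_r[e_l])\Bigr]=J_m+o(N),
\label{eq:test}
\end{equation}
where
\[
J_m=\sum_{r\le m}\frac{|C_r|^2}{(r-1)!}-2\Tr\frac{X^3}{I+X}.
\]

For $r=4$, the sum over $l$ is $|T_4|^2/6+\Tr(T_4XT_4)/2$. Proposition~\ref{p:sym} gives
\begin{align*}
\langle T_4,C_4\rangle&=\Tr(4X^2-6XF),\\
|T_4|^2&=\Tr(4X^2-12XF+3F^2)+o(N),\\
\Tr(T_4XT_4)&=\Tr X(2X-F)^2+o(N).
\end{align*}
In the last line, each omitted term is bounded by $\|F^\sharp\|$ times two Euclidean norms of order $\sqrt N$. Since $2X-F=2X(I+X)^{-1}$, the term $r=4$ of~\eqref{eq:test} is, up to $o(N)$,
\[
\Tr\Bigl[\frac23X^2-\frac12F^2-\frac12X(2X-F)^2\Bigr]=\frac{|C_4|^2}{3!}-2\Tr\frac{X^3}{I+X}.
\]

For $r\ge6$, the part $i=0$ of the sum over $l$ is $|C_r|^2/(r-1)!$. A part with $i\ge1$ is a constant multiple of
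\[
\kappa_r^2\sum_{j,k}R_{jk}^{r-2i}Y_{jk}^i,\qquad Y=\frac{\kappa_4}2Q^2,
\]
where $r-2i\ge2$ and $0\le Y_{jk}\le\kappa_4\sqrt{q_jq_k}=o(1)$. If $r-2i\ge4$, this is $o(N)$ because $\sum_kq_k=O(K)$. If $r-2i=2$, then $i\ge2$, and it is $o(\beta^{-3}\Tr Q^3)$. This is again $o(N)$, since $\Tr Q^3\le\|Q\|\sum_kq_k$. The claim~\eqref{eq:test} follows.

\subsection{Proof of Proposition~\ref{p:lower}}

Let $J(z)=\E|\nabla\log\rho(z)+z|^2$, where $\rho$ is the density of $z$. For a polynomial vector field $\mathbf w$, completing the square and integrating by parts give
\[
J(z)\ge2\,\E\bigl[\langle z,\mathbf w(z)\rangle-\operatorname{div}\mathbf w(z)\bigr]-\E|\mathbf w(z)|^2.
\]
We take the Appell polynomials of $z$ and the components
\[
w_l=\sum_{r\le m}\frac{\langle T_r[e_l],H_{r-1}\rangle}{(r-1)!}.
\]
The generating function shows that $\E\,z_lH_{r-1}(z)=C_r[e_l]$ and $\E\,\nabla H_{r-1}(z)=0$. For a regular family, \eqref{eq:var} and~\eqref{eq:test} therefore give $J(z)\ge J_m-o(N)$.

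We apply this to $z^{(t)}=\sqrt t\,z+\sqrt{1-t}\,n''$, with $n''$ an independent standard Gaussian vector. This vector has the form~\eqref{eq:z}, with $C_r$ replaced by $t^{r/2}C_r$ and $X$ by $t^2X$. De Bruijn's identity (see~\cite{Barron}) states that
\[
D(z)=\int_0^1J(z^{(t)})\,\frac{\dd t}{2t}.
\]
All the error terms above are $o(1)$ times sums of squares of the $\beta\kappa_r$, $r\ge4$, times $N$. For $z^{(t)}$ they are thus $o(t^4N)$, uniformly in $t$, and their integral is $o(N)$. Since
\[
\int_0^1t^r\,\frac{\dd t}{2t}=\frac1{2r},\qquad
\int_0^1\frac{2(t^2\lambda)^3}{1+t^2\lambda}\,\frac{\dd t}{2t}=g(\lambda),
\]
we obtain~\eqref{eq:lower}.

For a bounded family we use only $T_4=\varepsilon t^2C_4$, with a small constant $\varepsilon>0$. By~\eqref{eq:crude}, $J(z^{(t)})\ge(\varepsilon/3-O(\varepsilon^2))\,t^4|C_4|^2$. Integration gives $D(z)\ge c|C_4|^2$.

\subsection{Proof of Proposition~\ref{p:formula}}

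Since $a$ is bounded and $|A_r|^2\le2^r|A_4|^2$ for large $\beta$, the terms $r>m$ of~\eqref{eq:formula} have a sum which tends to zero as $m\to\infty$, uniformly in $\beta$. Proposition~\ref{p:lower} with $z=y$ then gives the lower bound in~\eqref{eq:formula}.

For the upper bound we vary the activity. Let $y_t$ be the output when the activity probability is $p=t\alpha/\beta$, where $0\le t\le1$. Put
\[
v=\sigma^2+t\nu_2,\qquad z=\frac{y_t}{\sqrt v},\qquad b=\frac a{\sqrt v},\qquad
c_r=p\,\E b^r=\frac{t\nu_r}{\beta v^{r/2}}.
\]
For large $\beta$, the vector $z$ has the form~\eqref{eq:z} with $\xi_k=x_k/\sqrt v$ and $\kappa_r=c_r+O(\beta^{-2})$. Its cumulant generating function is
\[
\frac{|\theta|^2}2+\sum_j\chi(\langle\theta,s_j\rangle),\qquad
\chi(s)=\log\E e^{s\xi_1}-\frac{\kappa_2s^2}2\le\sum_r\frac{c_rs^r}{r!}.
\]
The inequality follows from $\log(1+\lambda)\le\lambda$.

Let $D_t=D(z)=(L/2)\log(2\pi ev)-h(y_t)$, where $h$ is the differential entropy. Then $D_0=0$ and $D_1=D(y)$. The density of $y_t$ is affine in the activity probability of each user. With $z_k=z-\xi_ks_k$, differentiation gives
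\begin{equation}
\frac{\dd D_t}{\dd t}=\frac{L\nu_2}{2v}-\frac\alpha\beta\sum_k\bigl[\E_bD(z_k+bs_k\|z)-D(z_k\|z)\bigr].
\label{eq:der}
\end{equation}
By data processing, $D(z_k\|z)$ is at most the relative entropy of a scalar Gaussian density $f_0$, of variance $\sigma^2/v$, from $(1-p)f_0+pf_1$. Here $f_1$ is a mixture of bounded translates of $f_0$. The $\chi^2$ bound gives
\[
D(z_k\|z)\le\frac{p^2}{1-p}\int\frac{(f_1-f_0)^2}{f_0}=O(\beta^{-2}).
\]

For fixed $b$, let $z_{k,b}$ be obtained by tilting the law of $z$ with the weight $e^{b\langle s_k,z\rangle}$ and then subtracting $bs_k$. We have the identity
\[
D(z_k+bs_k\|z)=\frac{b^2|s_k|^2}2-\sum_j\chi(bR_{jk})+D(z_k\|z_{k,b}).
\]
Since $\sum_k|s_k|^2=\beta L$, the quadratic terms cancel the first term of~\eqref{eq:der}. Hence
\begin{equation}
\frac{\dd D_t}{\dd t}\le\frac1t\sum_r\frac{c_r^2|A_r|^2}{r!}-\frac\alpha\beta\,\E_b\sum_kD(z_k\|z_{k,b})+o(N).
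\label{eq:der2}
\end{equation}

To bound the last sum we compare cumulants. Those of $z_k$ are $C_u-\kappa_us_k^{\otimes u}$, and those of $z_{k,b}$ are
\[
C_u+\sum_j\gamma_js_j^{\otimes u},\qquad \gamma_j=\chi^{(u)}(bR_{jk})-\chi^{(u)}(0).
\]
The function $\chi$ is even, $\chi''(0)=0$, and each derivative of $\chi$ is $O(1/\beta)$ on bounded intervals. By Taylor's formula,
\[
\gamma_j=\begin{cases}
O(R_{jk}^2/\beta), & u=1\text{ or }u\text{ even},\\
\kappa_{u+1}bR_{jk}+O(R_{jk}^2/\beta), & u\ge3\text{ odd}.
\end{cases}
\]
For $u=2$ we have, more precisely, $\gamma_j=\kappa_4b^2R_{jk}^2/2+O(R_{jk}^4/\beta)$.

Put $\Delta_u=C_u(z_{k,b})-C_u(z_k)$. We use $|\sum_j\gamma_js_j^{\otimes u}|^2\le\|R^{(u)}\|\sum_j\gamma_j^2$ and~\eqref{eq:norms}, and the triangle inequality for the remainder when $u=2$. We get
\begin{equation}
\begin{aligned}
|\Delta_u|^2&=O(q_k/\beta+\beta^{-2}) && (u=1\text{ or }u\text{ even}),\\
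|\Delta_u-bC_{u+1}[s_k]|^2&=o(q_k/\beta) && (u\ge3\text{ odd}),\\
|\Delta_2-b^2Xs_k^{\otimes2}|^2&=O((q_k+1)^2/\beta^2).
\end{aligned}
\label{eq:delta}
\end{equation}
By (F2) and the WBE condition, $|C_r[s_k]|=o(1)$ and $\sum_k|C_r[s_k]|^2=\beta|C_r|^2$. It follows that the cumulants of $z_k$ and $z_{k,b}$ differ from those of $z$ by $o(1)$, and that $\sum_k|\Delta_u|^2=O(\beta N)$. The last two lines of~\eqref{eq:delta} sum over $k$ to $o(\beta N)$.

For two densities $\rho_1$ and $\rho_2$, Taylor's formula gives the known representation (see~\cite{NS})
\[
D(\rho_1\|\rho_2)=\int_0^1(1-s)\int\frac{(\rho_1-\rho_2)^2}{s\rho_1+(1-s)\rho_2}\,\dd s.
\]
The inner integrand is at least $2(\rho_2-\rho_1)w-(s\rho_1+(1-s)\rho_2)w^2$ for any function $w$. Therefore
\begin{equation}
D(z_k\|z_{k,b})\ge\E w(z_{k,b})-\E w(z_k)-\frac16\E w(z_k)^2-\frac13\E w(z_{k,b})^2.
\label{eq:variational}
\end{equation}

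We take $w$ as in~\eqref{eq:w}, with the Appell polynomials of $z_k$ and with
\[
U_2=b^2\frac{X}{I+X}\,s_k^{\otimes2},\qquad U_{r-1}=b\,T_r[s_k]\quad(r\le m).
\]
The other $U_u$ are zero. We have $\sum_k|U_u|^2=O(\beta N)$, by the WBE condition for odd $u$ and by $\Tr A_4X^2\le\|Q\|\Tr X^2$ for $u=2$. By~\eqref{eq:mean}, \eqref{eq:var} and the Cauchy--Schwarz inequality in $k$, the sum of~\eqref{eq:variational} over $k$ is at least
\[
\sum_k\sum_u\Bigl[\frac{\langle U_u,\Delta_u\rangle}{u!}-\frac12V_u(U_u)\Bigr]-o(\beta N).
\]
We substitute~\eqref{eq:delta}. For odd $u$, the WBE condition turns the sum over the $s_k$ into $\beta$ times the sum over the $e_l$, and~\eqref{eq:test} applies. Thus
\[
\sum_kD(z_k\|z_{k,b})\ge\frac{\beta b^2}2J_m+\frac{b^4}4\Tr\frac{A_4X^2}{I+X}-o(\beta N).
\]

We insert this into~\eqref{eq:der2} and replace $\kappa_r$ by $c_r$, at a cost $O(N/\beta)$. With $X_t=c_4A_4/2$, the result is
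\begin{align*}
\frac{\dd D_t}{\dd t}\le{}&\sum_{r\le m}\Bigl(\frac1t-\frac{r\nu_2}{2v}\Bigr)\frac{c_r^2|A_r|^2}{r!}\\
&-\frac12\Bigl(\frac1t-\frac{2\nu_2}v\Bigr)\Tr\frac{X_t^3}{I+X_t}+\varepsilon_mN+o(N).
\end{align*}
Here $\varepsilon_mN$ bounds the terms $r>m$ of~\eqref{eq:der2}, and $\varepsilon_m\to0$ as $m\to\infty$, independently of $t$ and $\beta$. Since $\dd\log c_r/\dd t=1/t-r\nu_2/(2v)$, the first two terms together are the derivative of
\[
\sum_{r\le m}\frac{c_r^2|A_r|^2}{2\,r!}-\Tr g(X_t).
\]
This expression vanishes at $t=0$. At $t=1$ we have $c_r=\nu_r/\beta$, and $X_1$ has the same nonzero eigenvalues as $\mu Q/\beta$. Integrating over $t$, dividing by $N$, and letting first $\beta$ and then $m$ tend to infinity gives the upper bound in~\eqref{eq:formula}.

\begin{thebibliography}{99}

\bibitem{RM} M.~Rupf, J.~L.~Massey, Optimum sequence multisets for synchronous code-division multiple-access channels, IEEE Trans. Inf. Theory 40 (1994) 1261--1266.

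\bibitem{KT} K.~Kitagawa, T.~Tanaka, Optimization of sequences in CDMA systems: a statistical-mechanics approach, arXiv:0810.0154.

\bibitem{Tanaka} T.~Tanaka, A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors, IEEE Trans. Inf. Theory 48 (2002) 2888--2910.

\bibitem{TUK} K.~Takeda, S.~Uda, Y.~Kabashima, Analysis of CDMA systems that are characterized by eigenvalue spectrum, Europhys. Lett. 76 (2006) 1193--1199.

\bibitem{LFSW} Y.~Li, Z.~Fan, S.~Sen, Y.~Wu, Random linear estimation with rotationally-invariant designs: asymptotics at high temperature, arXiv:2212.10624.

\bibitem{TYR} B.~Tan, A.~Yang, C.~Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432.

\bibitem{WV} Y.~Wu, S.~Verd\'u, Optimal phase transitions in compressed sensing, arXiv:1111.6822.

\bibitem{DSL} R.~Dudeja, S.~Sen, Y.~M.~Lu, Spectral universality of regularized linear regression with nearly deterministic sensing matrices, arXiv:2208.02753.

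\bibitem{HGMZ} M.~Haikin, M.~Gavish, D.~G.~Mixon, R.~Zamir, Asymptotic frame theory for analog coding, Found. Trends Commun. Inf. Theory 18 (2021).

\bibitem{CHJ} R.~Calderbank, S.~Howard, S.~Jafarpour, Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property, IEEE J. Sel. Top. Signal Process. 4 (2010) 358--374.

\bibitem{ABDC} L.~Applebaum, W.~U.~Bajwa, M.~F.~Duarte, R.~Calderbank, Asynchronous code-division random access using convex optimization, Phys. Commun. 5 (2012) 129--147.

\bibitem{BCG} S.~G.~Bobkov, G.~P.~Chistyakov, F.~G\"otze, Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem, Ann. Probab. 41 (2013) 2479--2512.

\bibitem{BG} S.~Bubeck, S.~Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, arXiv:1509.03258.

\bibitem{Kerdock} A.~M.~Kerdock, A class of low-rate nonlinear binary codes, Inf. Control 20 (1972) 182--187.

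\bibitem{CCKS} A.~R.~Calderbank, P.~J.~Cameron, W.~M.~Kantor, J.~J.~Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997) 436--480.

\bibitem{PP} M.~Payar\'o, D.~P.~Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, IEEE Trans. Inf. Theory 55 (2009) 3613--3628.

\bibitem{Welch} L.~R.~Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inf. Theory 20 (1974) 397--399.

\bibitem{Sid} V.~M.~Sidel'nikov, New bounds for densest packing of spheres in $n$-dimensional Euclidean space, Math. USSR-Sb. 24 (1974) 147--157.

\bibitem{MT} A.~Montanari, D.~Tse, Analysis of belief propagation for non-linear problems: the example of CDMA (or: how to prove Tanaka's formula), Proc. IEEE Information Theory Workshop, 2006.

\bibitem{GS} L.~Giraitis, D.~Surgailis, Multivariate Appell polynomials and the central limit theorem, in: Dependence in Probability and Statistics, Birkh\"auser, 1986.

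\bibitem{Barron} A.~R.~Barron, Entropy and the central limit theorem, Ann. Probab. 14 (1986) 336--342.

\bibitem{NS} T.~Nishiyama, I.~Sason, On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications, Entropy 22 (2020) 563.

\end{thebibliography}

\end{document}
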